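# A SHORT PROOF OF THE COORDINATION BOUND FOR MAX-MIN RESOURCE SHARING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider maximizing the minimum of $M$ nonnegative continuous concave functions on a convex compact set, where the optimum is positive. Grigoriadis, Khachiyan, Porkolab and Villavicencio proved that Lagrangian decomposition solves this problem and its dual to relative accuracy $\varepsilon\in(0,1)$ with $O(M(\varepsilon^{-2}+\ln M))$ calls to a block solver of tolerance $\varepsilon/6$. We give a short elementary proof of this bound by means of a different decomposition algorithm. The algorithm runs in one phase, needs no starting point, and computes its prices and step lengths from rational formulas. The proof yields the stronger bound $O(M\varepsilon^{-2})$.

**AMS subject classification.** 68Q25, 90C06, 90C25.

**Key words.** Approximation algorithm; Coordination complexity; Fractional covering; Lagrangian decomposition; Reciprocal potential; Resource sharing

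## 1. Introduction

Let $B$ be a nonempty convex compact set, and let $f=(f_1,\dots,f_M)$ consist of nonnegative continuous concave functions on $B$. The *max-min resource sharing* problem is

$$(\mathcal P)\qquad \lambda^*=\max_{x\in B}\lambda(x),\qquad\text{where }\ \lambda(x)=\min_{1\le m\le M}f_m(x).$$

As in [5], we assume $\lambda^*>0$. A *price vector* is a point of the simplex $P=\{p\in\mathbb R^M_+\mid\sum_m p_m=1\}$, and its *block problem* is

$$\Lambda(p)=\max_{x\in B}\,p^Tf(x).$$

The function $\Lambda$ is convex, being a maximum of linear functions. Since a minimum never exceeds a weighted mean,

$$\lambda(x)\le\lambda^*\le\Lambda(p)\qquad\text{for all }x\in B,\ p\in P.\tag{1.1}$$

For $\varepsilon\in(0,1)$, the approximate primal and dual problems are

$$(\mathcal P_\varepsilon)\qquad\text{find }x\in B\text{ with }\lambda(x)\ge(1-\varepsilon)\lambda^*,$$

$$(\mathcal D_\varepsilon)\qquad\text{find }p\in P\text{ with }\Lambda(p)\le(1+\varepsilon)\lambda^*.$$

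The set $B$ is accessed through an *approximate block solver* with a tolerance $t\in[0,1)$:

$$\mathcal{ABS}(p,t):\qquad\text{return }\hat x\in B\text{ with }p^Tf(\hat x)\ge(1-t)\Lambda(p).$$

A *coordination step* chooses a price vector, calls the solver once, and moves the current point toward the answer $\hat x$. If $B$ is a product of $K$ blocks and $f$ is a sum of nonnegative concave functions on these blocks, then a call amounts to $K$ independent calls of the same tolerance. This block-angular case therefore needs no separate treatment.

The main theorem of Grigoriadis, Khachiyan, Porkolab and Villavicencio [5, Theorem 2] shows that $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$ can both be solved in

$$O\big(M(\varepsilon^{-2}+\ln M)\big)\tag{1.2}$$

coordination steps, given $\mathcal{ABS}(p,\varepsilon/6)$. Under the same assumptions and with the same solver, we prove that

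$$N\le 243\,M\varepsilon^{-2}\tag{1.3}$$

steps suffice. We do so by changing the rule for prices and step lengths, and make no new claim about the particular iterates of [5].

The proof in [5] constructs a starting point and defines the prices through the root of a nonlinear equation. It estimates the growth of a logarithmic potential from above and from below in terms of a duality gap. It then uses two halving arguments, one on the gap and one on the accuracy. The present proof needs none of these. It verifies one invariant and two inequalities for a single step. Summing the first inequality gives the accuracy, and multiplying out the second gives the number of steps.

We know of no earlier proof of (1.2) simpler than the original. The covering algorithm of Plotkin, Shmoys and Tardos [7] has a bound that depends on the width of the instance. The exponential-weight methods of Garg and Könemann [4] and Young [8], for linear packing and covering problems, avoid the width and have short analyses. However, their iteration bounds have order $M\varepsilon^{-2}\ln M$, which does not give (1.2). Jansen [6] allows block solvers with an arbitrary approximation ratio and uses $O(M(\ln M+\varepsilon^{-2}\ln\varepsilon^{-1}))$ steps. The recent bounds of Diakonikolas and Kornowski [3] concern a different model, in which a linear program is accessed by matrix-vector products.

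The ingredients of our method have the following sources.

- Controlling a sum of reciprocal slacks while a threshold advances is the barrier method of Batson, Spielman and Srivastava [2]. It removes a logarithmic factor in graph sparsification, and was related to online learning in [1].
- The weight update (2.3) has the algebraic form of the LB-Prod bandit rule of Zimmert and Marinov [9], whose analysis also tracks reciprocals and logarithms of the weights. They play the weights themselves with a fixed step length, whereas we use the squared weights as prices.
- Adapting the step length to the block solution comes from [4], and satisfied covering constraints are discarded as in [8].
- The product of the weights, which counts our steps, is the counterpart of the logarithmic potential in [5].

Our contribution is the combination of these devices and the resulting proof of (1.3). No result of the cited papers is used in that proof.

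Section 2 describes a single step. Section 3 states the algorithm and bounds its error, and Section 4 counts the steps. We write $\hat f=f(\hat x)$, and a prime marks the value of a quantity after a step.

## 2. Reciprocal potential function

Fix $t\in[0,1)$ and a step parameter $\delta\in(0,1/3)$. The coordinator stores a *threshold* $\theta\ge0$ and a vector $w\in P$ of positive *weights*. Define the *level* of constraint $m$ by

$$u_m=\theta+\frac1{w_m}.$$

The level will serve as an estimate of the amount of $f_m$ collected so far. The condition $w\in P$ says that the reciprocal potential $\sum_m1/(u_m-\theta)$ equals one.

A step is taken with respect to a nonempty set $I\subseteq\{1,\dots,M\}$ of *active* constraints. Its prices are

$$p_m=\frac{w_m^2}{\sum_{i\in I}w_i^2}\quad(m\in I),\qquad p_m=0\quad(m\notin I).\tag{2.1}$$

Let $\hat x=\mathcal{ABS}(p,t)$ and $v=p^T\hat f$. By (1.1), $v\ge(1-t)\lambda^*>0$. We may thus define a step length $\alpha>0$ by

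$$\alpha\Big(v+\sum_{m\in I}w_m\hat f_m\Big)=\delta.\tag{2.2}$$

The new threshold and weights are

$$\theta'=\theta+\alpha v,\qquad w_m'=w_m(1-z_m),\tag{2.3}$$

where $z_m=\alpha w_m(\hat f_m-v)$ for $m\in I$, and $z_m=0$ for $m\notin I$.

**PROPOSITION 1.** *We have $\alpha v\le\delta$ and $|z_m|\le\delta$ for all $m$, and $w'$ is again a positive vector in $P$. Moreover,*

$$(1-\delta)(u_m'-u_m)\le\alpha\hat f_m+\delta\alpha v\qquad(m\in I),\tag{2.4}$$

$$\prod_{m=1}^M\frac{w_m'}{w_m}\le\exp(2\alpha v-\delta).\tag{2.5}$$

*Proof.* All terms in (2.2) are nonnegative, so $\alpha v\le\delta$. For $m\in I$, both $\alpha w_m\hat f_m$ and $\alpha w_mv$ lie in $[0,\delta]$. Hence $|z_m|\le\delta$ and $w'_m>0$. The sum of the weights is unchanged, because (2.1) and $v=p^T\hat f$ give

$$\sum_m w_mz_m=\alpha\sum_{m\in I}w_m^2(\hat f_m-v)=0.$$

For $m\in I$ we have $1/w_m'-1/w_m=z_m/(w_m(1-z_m))$. Therefore

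$$u_m'-u_m=\alpha v+\frac{\alpha(\hat f_m-v)}{1-z_m}=\frac{\alpha(\hat f_m-z_mv)}{1-z_m}\le\frac{\alpha(\hat f_m+\delta v)}{1-\delta},$$

which is (2.4). Finally, (2.2) and $\sum_{m\in I}w_m\le1$ give

$$\sum_m z_m=(\delta-\alpha v)-\alpha v\sum_{m\in I}w_m\ge\delta-2\alpha v.$$

Now (2.5) follows from $0<1-z_m\le\exp(-z_m)$. $\square$

## 3. The approximation algorithm

The algorithm repeats this step until every level has reached $R=M/\delta$.

> **Algorithm** $\mathcal R(f,B,\delta,t)$:
>
> $R:=M/\delta$; $\ \theta:=0$; $\ w:=(1/M,\dots,1/M)$.
>
> **while** $I:=\{m\mid\theta+1/w_m<R\}$ is nonempty **do**
>
> $\qquad$ Form $p$ by (2.1) and call $\hat x:=\mathcal{ABS}(p,t)$.
>
> $\qquad$ Set $v:=p^T\hat f$ and obtain $\alpha$ from (2.2).
>
> $\qquad$ Update $\theta$ and $w$ by (2.3).
>
> **end**
>
> **return** $\ \bar x=\frac1T\sum_j\alpha_j\hat x^j\ $ and $\ \bar p=\frac1T\sum_j\alpha_jp^j$, where $T=\sum_j\alpha_j$.

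Here $j$ runs over the steps. All levels start at $M<R$, so at least one step is taken, and $\bar x\in B$, $\bar p\in P$ by convexity. The average $\bar x$ can be maintained by the usual move $x:=(1-\tau_j)x+\tau_j\hat x^j$, with $\tau_j=\alpha_j/(\alpha_1+\dots+\alpha_j)$. Apart from this move, the solver call and the evaluation of $\hat f$, a step costs $O(M)$ arithmetic operations and comparisons.

An inactive constraint stays inactive, since its weight is frozen and $\theta$ increases. Also, at all times,

$$\theta\le R\qquad\text{and}\qquad w_m\ge\frac1{2R}\quad(m=1,\dots,M).\tag{3.1}$$

Indeed, both bounds hold initially. At the start of a step, each $m\in I$ satisfies $\theta+1/w_m<R$, so that $\theta<R-1$ and $w_m>1/R$. By Proposition 1, the step adds at most $\delta<1$ to $\theta$ and multiplies $w_m$ by at least $1-\delta>1/2$. The weights outside $I$ do not change.

**LEMMA 1.** *When Algorithm $\mathcal R$ halts, $\lambda(\bar x)\ge(1-3\delta)(1-t)\Lambda(\bar p)$.*

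*Proof.* Let $\theta=\sum_j\alpha_jv_j$ be the final threshold, and fix $m$. The steps in which $m$ is active form an initial segment of the run. Over this segment, $u_m$ goes from $M=\delta R$ to at least $R$. Sum (2.4) over the segment, and extend the sum of the nonnegative right sides to all steps. This gives

$$(1-\delta)^2R\le\sum_j\alpha_jf_m(\hat x^j)+\delta\theta.$$

Using the concavity of $f_m$ and then $R\ge\theta$, we obtain

$$Tf_m(\bar x)\ge(1-\delta)^2R-\delta\theta\ge(1-3\delta)\theta.$$

By the guarantee of the block solver and the convexity of $\Lambda$,

$$\theta\ge(1-t)\sum_j\alpha_j\Lambda(p^j)\ge(1-t)\,T\Lambda(\bar p).$$

The last two displays prove the claim. $\square$

## 4. Analysis of the coordination complexity

By (2.5), each step must either advance the threshold or reduce the product of the weights. The bounds (3.1) limit both changes.

**LEMMA 2.** *Algorithm $\mathcal R$ halts after at most $3M/\delta^2$ steps.*

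*Proof.* Let $\theta$ and $w$ be the values after the first $N$ steps. Multiply (2.5) over these steps, recalling that the weights start at $1/M$. With (3.1), this yields

$$\Big(\frac\delta2\Big)^M=\Big(\frac M{2R}\Big)^M\le\prod_{m=1}^M(Mw_m)\le\exp(2\theta-N\delta)\le\exp\Big(\frac{2M}\delta-N\delta\Big).$$

Thus $N\delta\le2M/\delta+M\ln(2/\delta)$. Since $\ln(2/\delta)\le\ln2+1/\delta-1\le1/\delta$, we conclude that $N\le3M/\delta^2$. $\square$

It remains to choose the two parameters.

**THEOREM 1.** *Let $f_1,\dots,f_M$ be nonnegative continuous concave functions on a nonempty convex compact set $B$, with $\lambda^*>0$, and let $\varepsilon\in(0,1)$. With $\delta=\varepsilon/9$ and $t=\varepsilon/6$, Algorithm $\mathcal R$ solves both $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$ in at most*

$$243\,M\varepsilon^{-2}$$

*coordination steps, each making one call to $\mathcal{ABS}(p,\varepsilon/6)$. In particular, the bound (1.2) holds.*

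*Proof.* Lemma 2 gives the number of steps. Lemma 1 gives

$$\lambda(\bar x)\ge(1-\varepsilon/3)(1-\varepsilon/6)\Lambda(\bar p)\ge(1-\varepsilon/2)\Lambda(\bar p).$$

By (1.1), it follows that $\lambda(\bar x)\ge(1-\varepsilon)\lambda^*$ and $\Lambda(\bar p)\le\lambda^*/(1-\varepsilon/2)\le(1+\varepsilon)\lambda^*$. $\square$

**REMARK 1.** Both lemmas hold for every $t\in[0,1)$. Suppose the solver guarantees only $p^T\hat f\ge(1-\varepsilon/6)\Lambda(p)/c$ for some $c\ge1$. Taking $1-t=(1-\varepsilon/6)/c$ and $\delta=\varepsilon/9$, we obtain $\lambda(\bar x)\ge(1-\varepsilon)\lambda^*/c$ within the same $243M\varepsilon^{-2}$ steps. This removes both logarithms from the bound of [6].

**REMARK 2.** For fixed $\varepsilon$, the bound (1.3) is optimal up to a constant factor among methods that return a convex combination of block solutions. The example in [5] shows this. Take $B=P$ and $f(x)=x$, so that $\lambda^*=1/M$. An exact solver may always return a unit vector, and any convex combination $x$ of fewer than $M$ unit vectors has $\lambda(x)=0$.
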